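# The Exact Leading Term for Top-k Selection in Multi-Armed Bandits and Hidden Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to pick $k$ of $n$ Bernoulli distributions so that, with probability $1-\delta$, each of the $k$ largest means is matched up to a relative error $\epsilon$. Cao, Li, Tao and Li determined this number up to a constant factor for multi-armed bandits. They did the same for hidden bipartite graphs, except in a range of degrees that they left open.

We determine it up to a factor $1+o(1)$ in both settings, as $n$ and $k/\delta$ grow. The result is uniform in $k\le n/2$ and $\epsilon<1/4$. It requires that the $k$-th largest mean $\theta$ stay away from $1-\epsilon$ and, in a graph, that the $k$-th largest degree be $\Omega(\ln(k/\delta))$. For small $\epsilon$ and populations of size $m\le\infty$, the answer is
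$$(1+o(1))\,(1-\delta)\,n\left(\frac1m+\frac{\epsilon^2\theta}{2(1-\theta)\ln(k/\delta)}\right)^{-1}.$$
One algorithm attains it without knowing $\theta$. We also close the open range of degrees by non-asymptotic lower bounds, for both the individual and the average guarantee.

## 1 Introduction

The subject of this paper is the exact price of finding, by sampling, $k$ distributions with nearly the largest means. Following Cao et al. [3], we consider two kinds of input.

**Unlimited Samples.** A crowdsourcing platform can test a worker as often as it likes, and pays for each test. The best possible budget is known only up to a large constant factor.

**Finite Populations.** A database that looks for its most frequent patterns can test a pattern against only $m$ records. Sampling now competes with exhaustive evaluation. Near the point where the two cost about the same, even the order of the optimal budget was unknown.

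### 1.1 Problem Formulation

There is a set $B$ of $n$ arms, and arm $a$ has an unknown mean $\theta(a)$. For $V\subseteq B$, let $\theta_i(V)$ be the $i$-th largest mean in $V$. Throughout, $\epsilon\in(0,\frac14)$, $\delta\in(0,\frac1{48})$ and $k\le n/2$. We write
$$L=\ln(k/\delta),\qquad x^-=(1-\epsilon)x,\qquad x^+=x/(1-\epsilon).$$

**Multi-Armed Bandit.** The samples of $a$ are independent Bernoulli variables with mean $\theta(a)\in(0,1]$. We treat this as the case $m=\infty$, with $1/m=0$.

**Hidden Bipartite Graph.** The arms are the black vertices of a bipartite graph with $m$ white vertices, and $\theta(a)=\deg(a)/m$. A sample, or probe, reveals whether a chosen black–white pair is an edge.

**Problems 1 and 2** [$k$-AS for bandits, $k$-MCV for graphs]. *Find a set $V$ of $k$ arms with $\theta_i(V)\ge\theta_i(B)^-$ for all $i\le k$.*

**Problem 3** [$k_{\rm avg}$-MCV]. *In a graph, find $k$ black vertices whose average degree is at least $(1-\epsilon)\deg_{\rm avg}(B)$, where $\deg_{\rm avg}(B)$ is the average of the $k$ largest degrees.*

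We call such sets *feasible*. An algorithm is *$(\epsilon,\delta)$-approximate* if, on every instance, its output is feasible with probability at least $1-\delta$. Its *cost* is the number of samples it takes. In Problems 1 and 2, $V$ is feasible exactly when
$$|\{a\in V:\theta(a)\ge\mu^-\}|\ \ge\ \min\big\{k,\ |\{a\in B:\theta(a)\ge\mu\}|\big\}\quad\text{for every }\mu. \tag{1}$$

### 1.2 Previous Results

**Problem 1.** Let $\theta=\theta_k(B)$. Improving on Sheng et al. [15], Cao et al. [3, Theorems 1 and 2] obtained expected cost $O(nL/(\epsilon^2\theta))$ and a lower bound of the same order. The constants are far apart. The first elimination round of their algorithm already has coefficient $3072$, while their lower bound has coefficient below $10^{-4}$.

The closest result on constants that we know is due to Hassidim, Kupfer and Singer [9]. For $k=1$, additive error $\epsilon'$ and $\delta\ge1/n$, their cost approaches $\frac{n}{2\epsilon'^2}\ln\frac1\delta$. They prove this optimal among elimination algorithms.

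**Problems 2 and 3.** Let $d$ be the $k$-th largest degree in Problem 2, and $\deg_{\rm avg}(B)$ in Problem 3. The upper bounds of [3] appear in Table 1. The lower bounds of [3] match them when $d=O(1/\epsilon)$ or $d=\Omega(\epsilon^{-2}\log(n/\delta))$. The range in between is posed there as an open problem.

### 1.3 Our Results

Let $\mathrm{kl}(p,r)$ be the Bernoulli relative entropy, taken to be $\infty$ when $p\in(0,1)$ and $r\notin(0,1)$. For $p\in(0,1)$, $q\ne p$ and $0\le t\le m$, define
$$J_t(p,q)=\int_0^t \mathrm{kl}\Big(p,\ p+\frac{q-p}{1-s/m}\Big)ds,\qquad \tau(p,q,\ell)=\inf\{t:J_t(p,q)\ge\ell\}\le m.$$
Informally, $\tau$ samples with average $p$ rule out the mean $q$ at level $e^{-\ell}$. The second argument of $\mathrm{kl}$ is the density that the unseen population would need to have. For bandits, $\tau(p,q,\ell)=\ell/\mathrm{kl}(p,q)$. Put
$$\Phi=k\,\tau(\theta,\theta^-,L)+(n-k)\max\big\{\tau(\theta^-,\theta,\ln k),\ \tau(\theta,\theta^+,L)\big\}.$$
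Our sharp bounds hold for $n,L\to\infty$, provided that for some constant $\gamma>0$,
$$\theta^+\le1-\gamma\qquad\text{and}\qquad m\theta\ge\gamma L. \tag{2}$$

Table 1: Worst-case expected cost for a given $\theta$ or $d$.

| problem | Cao et al. [3] | new |
|---|---|---|
| $k$-AS | $\Theta\big(\frac{nL}{\epsilon^2\theta}\big)$ | $(1\pm o(1))(1-\delta)\Phi$ under (2) |
| $k$-MCV | $O\big(nm\min\{1,\frac{L}{\epsilon^2d}\}\big)$, tight for small or large $d$ | $(1\pm o(1))(1-\delta)\Phi$ under (2); the order is tight for all integers $1\le d\le m/2$ |
| $k_{\rm avg}$-MCV | $O\big(nm\min\{1,\frac{1+\ln(1/\delta)/k}{\epsilon^2d}\}\big)$, tight for small or large $d$ | the order is tight for all integers $1\le d\le m/2$ |

**$k$-AS.** The three terms of $\Phi$ pay for checking the selected arms, for discovering the good arms, and for checking the rejected arms. The last two tasks share their samples, and either can dominate. For example, if $k=o(n)$ and $\theta=o(1)$, then
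$$\Phi\sim\frac{n\,\max\{\ln k,\ (1-\epsilon)\ln(k/\delta)\}}{\theta\,\big(\epsilon+(1-\epsilon)\ln(1-\epsilon)\big)}.$$
This expression does not depend on $\delta$ until $\delta$ falls below $k^{-\epsilon/(1-\epsilon)}$.

The algorithm exploits the form of (1): a missed arm of mean $\mu$ does no harm if a selected arm with mean in $[\mu^-,\mu)$ stands in for it. We use this once to accept most of the output after a single test per arm, and once more to stop while a few good arms may still be undiscovered. The lower bound holds for all algorithms.

**$k$-MCV and $k_{\rm avg}$-MCV.** We bound likelihood ratios for sampling without replacement directly. This avoids the reduction from bandits in [3], which needs large degrees.

The sharp bounds are asymptotic, and their proofs need very large $n$ and $L$. We do not determine the leading constant outside (2) or for the average guarantee.

## 2 Top-$k$ Arm Selection

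This section treats finite and infinite $m$ together. A *stream* of an arm is a sequence of independent samples if $m=\infty$, and the arm's $m$ probes in uniformly random order otherwise. Samples not taken from a stream are drawn with replacement.

In a graph, the algorithm stores all answers and halts with an exact solution once every pair has been probed. So it always terminates and costs at most $nm$. This rule can only reduce the cost and the error probability, and we otherwise ignore it.

Fix a small $\eta\le1/10$, and set
$$\alpha=\eta\epsilon,\quad \rho=(\sqrt{1-\epsilon}+2\alpha)^2,\quad w=\lceil\eta^6n\rceil,\quad h=\lceil3/\eta^2\rceil,\quad M=\lceil\eta^5L/\epsilon^2\rceil,$$
$$\ell_1=\ln k+\eta^2L,\qquad \ell_2=L+\eta^2L,$$
$$R(q,\ell)=\tau\big(\rho q,\ q-\tfrac1m,\ \ell\big),\qquad R'(u)=\tau\big((1-3\alpha)u,\ u^-+\tfrac1m,\ \ell_2\big).$$
We set $R(q,\ell)=m$ if $q-\frac1m\le\rho q$, and $R'(u)=m$ if $u^-+\frac1m\ge(1-3\alpha)u$. For $q>1$ we set $R(q,\ell)=R(1,\ell)$.

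**Algorithm 1: Accept-and-Screen**

1. With probability $(1-\eta)\delta$, return any $k$ arms.
2. Let $A=\mathrm{Accept}(B)$ if $k>w$, and $A=\emptyset$ otherwise.
3. Return $A\cup\mathrm{Screen}(B\setminus A,\ k-|A|)$.

**Algorithm 2: Accept$(B)$**

1. Sample every arm once per round, until at least $k-w$ arms have each produced $M$ ones. Let $A_0$ be the first $k-w$ arms to do so, and let $T$ be the number of rounds.
2. Put $u=(1+\alpha)M/T$ and $t_A=\min\big\{m,\ 1+\lfloor\max\{R'(u),\ \eta^2L/(\epsilon^2u)\}\rfloor\big\}$.
3. Read $t_A$ bits from a fresh stream of each arm in $A_0$. Return the arms whose average is at least $(1-3\alpha)u$.

**Algorithm 3: Screen$(B',k')$**

Open a fresh stream for each arm. Run the following *stage* with $t=1$, and repeat it with $t\leftarrow\lceil(1+\eta)t\rceil$.

1. If $t\ge m$, finish all streams and return the best $k'$ arms.
2. Extend each stream to length $t$, and let $X_a$ be its average. Let $S$ be the $k'+w$ arms with the largest averages, and let $\hat p=\max_{a\in B'\setminus S}X_a$.
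3. Put $z=\eta^2\sqrt{L/t}$. Call $\mathrm{Select}(S,k',z)$ to get a set $V$ and intervals $[\underline\theta(a),\overline\theta(a)]$ for $a\in V$. Put $\lambda=\min_{a\in V}\underline\theta(a)$.
4. If at least $h$ arms of $V$ have $\overline\theta(a)\le\lambda^+$, let $y$ be the $h$-th largest $\underline\theta(a)$ among them. Otherwise let $y=\lambda$.
5. Return $V$ if
$$3z\le\alpha\sqrt\lambda,\qquad \hat p\le\rho\lambda^+,\qquad t>R(\lambda^+,\ell_1),\qquad t>R(y^+,\ell_2). \tag{3}$$

**Algorithm 4: Select$(S,k',z)$**

1. Put $S_1=S$ and $z_i=\frac z4(\frac34)^{i-1}$. For $i=1,2,\dots$, while $|S_i|>k'$, sample each arm of $S_i$ afresh $\lceil4(4L+i)/z_i^2\rceil$ times. Let $S_{i+1}$ be the $\max\{k',\lfloor|S_i|/2\rfloor\}$ arms with the largest averages.
2. Let $V$ be the final set. Sample each $a\in V$ afresh $\lceil4L/z^2\rceil$ times, obtaining the average $\tilde\theta(a)$.
3. Return $V$, with $\underline\theta(a)=\big(\sqrt{\tilde\theta(a)}-z\big)_+^2$ and $\overline\theta(a)=\big(\sqrt{\tilde\theta(a)}+z\big)^2$.

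**Theorem 1.** *For all $\gamma,\xi\in(0,1)$ there are $\eta$ and $N_0$ such that the following holds whenever $n,L\ge N_0$ and $m\in\mathbb N\cup\{\infty\}$. Accept-and-Screen is $(\epsilon,\delta)$-approximate. On every instance its expected cost is $O(n\min\{m,L/(\epsilon^2\theta)\})$, where $\theta=\theta_k(B)$ and the constant is absolute. If $\theta$ satisfies (2), the expected cost is at most $(1+\xi)(1-\delta)\Phi$.*

**Theorem 2.** *For all $\gamma,\xi\in(0,1)$ there is $N_0$ such that the following holds whenever $n,L\ge N_0$ and $m\in\mathbb N\cup\{\infty\}$. Let $\theta>0$ satisfy (2), with $m\theta$ an integer if $m<\infty$. Every $(\epsilon,\delta)$-approximate algorithm has expected cost at least $(1-\xi)(1-\delta)\Phi$ on some instance with $\theta_k(B)=\theta$.*

## 3 $k$-Most Connected Vertex

For small $\epsilon$, the transition from sampling to exhaustive probing has a simple form.

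**Corollary 1.** *Under (2), as $n,L\to\infty$ and $\epsilon\to0$, the optimal worst-case expected cost of $k$-MCV on graphs with $k$-th largest degree $d$ is*
$$(1+o(1))\,\frac{(1-\delta)\,nm}{1+\dfrac{\epsilon^2d}{2(1-d/m)L}}.$$
*For $k$-AS it is $(2+o(1))(1-\delta)(1-\theta)\,nL/(\epsilon^2\theta)$.*

The next bound needs neither a limit nor (2).

**Theorem 3.** *For every integer $1\le d\le m/2$, every $(\epsilon,\delta)$-approximate $k$-MCV algorithm has expected cost $\Omega\big(nm\min\{1,L/(\epsilon^2d)\}\big)$ on some graph whose $k$-th largest degree is $d$.*

## 4 $k_{\rm avg}$-Most Connected Vertex

As in [3, Theorem 6], we take $\epsilon<1/12$ here.

**Theorem 4.** *For $\epsilon<1/12$ and every integer $1\le d\le m/2$, every $(\epsilon,\delta)$-approximate $k_{\rm avg}$-MCV algorithm has expected cost*
$$\Omega\Big(nm\min\Big\{1,\ \frac{1+\ln(1/\delta)/k}{\epsilon^2d}\Big\}\Big)$$
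*on some graph with $\deg_{\rm avg}(B)=d$.*

The constants in Theorems 3 and 4 are absolute. Both bounds match the upper bounds of [3], and so close the gap left there.

## 5 Related Work

Select is a version of median elimination [7], which was adapted to top-$k$ problems in [3] and elsewhere. Chen, Li and Qiao [4] use a subroutine with a similar two-sided guarantee. Sampling all arms and then refining a short list is the route to sharp constants in [9] and in noisy computation [18]. Leading terms of the shape $n\ln(k/\delta)/\mathrm{kl}$ appear for noisy threshold functions [8, 17], where the two possible means are known in advance. Sampling until a fixed number of ones is seen is a standard way to obtain relative error [5]. Giving up with probability almost $\delta$ is familiar from noisy search [2].

Our lower bounds use a truncated change of measure, as in [13]. The argument by disjoint errors that produces $\ln(k/\delta)$ comes from [12]. Symmetry arguments that produce logarithms of the number of arms appear in [4, 16]. The function $J$ is an integral form of the classical large-deviation rate for sampling without replacement; see [1, 14] for concentration and confidence bounds in that model.

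Instance-wise results, such as [4] for exact selection and [6] for a fixed instance with $\delta\to0$, address a different question. They do not give the leading term when $n$ and $k$ grow.

# Supplementary Material

## Organization

Appendix A collects tail bounds and properties of $\tau$. Appendix B proves Theorems 1 and 2. Appendix C proves Corollary 1 and Theorem 3, and Appendix D proves Theorem 4.

In Appendices A and B, $\eta$ is small in terms of $\gamma$ and $\xi$, and then $N_0$ is large in terms of all three. We freely use inequalities that hold once $n,L\ge N_0$. Hidden constants never depend on $\eta$. They depend on $\gamma$ only where (2) is assumed.

## A Tail Bounds

Let $X$ be the average of $t$ samples of an arm with mean $q$, drawn with or without replacement. A one-sided deviation of $X$ to $x$ or beyond has probability at most $e^{-t\,\mathrm{kl}(x,q)}$ [10]. We also have
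$$\mathrm{kl}(x,q)\ge(\sqrt x-\sqrt q)^2\ge\frac{(x-q)^2}{4\max\{x,q\}}. \tag{4}$$
Hence each of the events $\pm(\sqrt X-\sqrt q)\ge z$ has probability at most $e^{-tz^2}$. Another form of the Chernoff bound is
$$\Pr[X\ge x]\le(eq/x)^{tx}\qquad(x>q). \tag{5}$$
Let $T$ be the number of independent samples needed to see $M$ ones. By [11, Theorems 2.1 and 3.1], both $\Pr[T\ge cM/q]$ for $c\ge1$ and $\Pr[T\le cM/q]$ for $c\le1$ are at most
$$e^{-M(c-1-\ln c)}. \tag{6}$$

**Lemma 1.** *Let $t<m$ and $x\in(0,1)$. Let $P_q$ be the law of the first $t$ bits of a stream with mean $q$, and let $X$ be their average.*

*(a) If $x<q-\frac1m$, then $P_q[X\le x]\le\exp(-J_t(x,q-\frac1m))$.*

*(b) If $p<q$ and $x<q$, then every bit sequence $\omega$ with $X\ge x$ has $P_p(\omega)\le P_q(\omega)\exp J_t(x,q+\frac1m)$, provided that the exponent is finite.*

*The mirror statements follow by exchanging zeros and ones.*

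*Proof.* Suppose $m=\infty$. Then (a) is the Chernoff bound. For (b), $\ln(P_p/P_q)$ decreases in $X$, and at $X=x$ it equals $t\,\mathrm{kl}(x,q)-t\,\mathrm{kl}(x,p)$.

Now let $m<\infty$. For $tx<j<m-t(1-x)$, define
$$\phi(j)=\ln\frac{j-tx}{j}+\ln\frac{m-j}{m-j-t(1-x)}.$$
Both terms increase in $j$, and $\phi(mx)=0$. Put $r_s=x+(q-x)/(1-s/m)$. Differentiating under the integral sign and substituting $r=r_s$ gives
$$\partial_qJ_t(x,q)=m\int_q^{r_t}\frac{dr}{r(1-r)}=m\,\phi(mq).$$
So $J_t(x,q)=\int_{mx}^{mq}\phi$ when $mx\le mq\le m-t(1-x)$. For larger $q$ it is infinite.

Let $\omega$ contain $\nu$ ones, and let $\pi_j$ be its probability when the degree is $j$. If $\pi_j$ and $\pi_{j+1}$ are positive, then
$$\frac{\pi_j}{\pi_{j+1}}=\frac{j+1-\nu}{j+1}\cdot\frac{m-j}{m-j-(t-\nu)}.$$
Write $b=mq$.

For (a), let $j_0=\lceil mx\rceil$, and take $\omega$ with $\nu\le tx$ and $\pi_b>0$. Then $\pi_{j_0},\dots,\pi_b$ are positive, and each ratio above is at least $e^{\phi(j)}$. Therefore
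$$\ln(\pi_{j_0}/\pi_b)\ge\sum_{j=j_0}^{b-1}\phi(j)\ge\int_{mx}^{b-1}\phi.$$
Summing the resulting bound on $\pi_b$ over all such $\omega$ proves (a).

For (b), finiteness gives $b+1\le m-t(1-x)$. If $\nu\ge tx$ and $\pi_{mp}>0$, then $\pi_{mp},\dots,\pi_b$ are positive, and each ratio is at most $e^{\phi(j+1)}$. Dropping negative terms gives $\ln(\pi_{mp}/\pi_b)\le\int_{mx}^{b+1}\phi$. ∎

**Lemma 2.** *Write $\Delta=|p-q|$ and $v=p(1-p)$.*

*(a) For $c\ge1$ with $ct\le m$, we have $J_{ct}\ge cJ_t$. Increasing $\ell$ by $\ell'$ increases $\tau$ by at most $\ell'/\mathrm{kl}(p,q)$. Also, $\tau$ does not increase when $p$ and $q$ move apart, or when both are multiplied by $c\ge1$ with $cp<1$.*

*(b) Suppose $\Delta\le K\min\{p,q,1-p,1-q\}$. Then $\tau=\Theta(\min\{m,\ell v/\Delta^2\})$. For small $\beta$, changing $p$ and $q$ by at most $\beta\Delta$ changes $\tau$ by a factor $1\pm O(\beta)$. The constants depend only on $K$.*

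*(c) If $\Delta\le\kappa v$ and $\kappa$ is small, then $\tau=(1\pm O(\sqrt\kappa))\big(\frac1m+\frac{\Delta^2}{2v\ell}\big)^{-1}$.*

*Proof.* (a) The integrand of $J$ starts at $\mathrm{kl}(p,q)$, is nondecreasing in $s$, and grows when $p$ and $q$ move apart. Joint convexity of $\mathrm{kl}$ and $\mathrm{kl}(0,0)=0$ give $\mathrm{kl}(cp,cr)\ge\mathrm{kl}(p,r)$.

(b) By symmetry let $p<q$. Put
$$f(z)=\mathrm{kl}(p,p+z)=\int_0^z\frac{y\,dy}{(p+y)(1-p-y)}. \tag{7}$$
Let $c=1/(2K+2)$. For $s\le cm$, the point $z=\Delta/(1-s/m)$ satisfies $z\le2\Delta$ and $p+z\le(1+q)/2$. So the denominator in (7) is $\Theta(v)$. For these $z$ we get $f(z)=\Theta(\Delta^2/v)$ and $f((1-2\beta)z)\ge(1-O(\beta))f(z)$. The first estimate, together with (a), gives the order of $\tau$.

By monotonicity, it suffices to bound the increase of $\tau$ under the inward move $p'=p+\beta\Delta$, $q'=q-\beta\Delta$. For an outward move, apply that bound to the moved pair. From (7), $\mathrm{kl}(p',p'+z)\ge(p/p')f(z)$. Hence
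$$J_t(p',q')\ge(1-O(\beta))\tilde J_t,\qquad\text{where }\ \tilde J_t=\int_0^tf\Big(\frac{(1-2\beta)\Delta}{1-s/m}\Big)ds.$$
If $\tau<cm$, then $\tilde J_\tau\ge(1-O(\beta))\ell$. If $\tau\ge cm$, the inequality $\frac{1-2\beta}{1-2\beta-s/m}\ge\frac1{1-s/m}$ gives $\tilde J_{t+2\beta m}\ge J_t\ge\ell$ for $t>\tau$, and here $2\beta m=O(\beta)\tau$. In both cases (a) yields $\tau(p',q',\ell)\le(1+O(\beta))\tau$. If any time used in this argument exceeds $m$, the conclusion follows from $\tau(p',q',\ell)\le m$.

(c) For $s\le(1-\sqrt\kappa)m$, the two arguments of $\mathrm{kl}$ differ by at most $\sqrt\kappa\,v$. So (7) gives
$$J_t=(1\pm O(\sqrt\kappa))\,\frac{\Delta^2}{2v}\cdot\frac{t}{1-t/m}\qquad\text{for }t\le(1-\sqrt\kappa)m.$$
Let $\tau_0=\big(\frac1m+\frac{\Delta^2}{2v\ell}\big)^{-1}$, and let $C$ be a large constant. At $t=(1-C\sqrt\kappa)\tau_0$ we get $J_t<\ell$. At $t=(1+C\sqrt\kappa)\tau_0$, either $t>(1-\sqrt\kappa)m\ge(1-\sqrt\kappa)\tau$ or $J_t\ge\ell$. ∎

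**Two Regimes.** Put $U=L/(\epsilon^2\theta)$ and $U_0=\min\{m,U\}$. Call $(\theta,\theta^-)$, $(\theta^-,\theta)$ and $(\theta,\theta^+)$ the *basic pairs*. Under (2), Lemma 2(b) applies to them with $K=1/\gamma$. In particular $\Phi=\Theta(nU_0)$.

If $m\le\eta U$, then (2) gives $\epsilon^2\le\eta/\gamma$. Lemma 2(c) then shows that
$$(1-O(\eta^{1/4}))\,nm\le\Phi\le nm. \tag{8}$$

If $m\ge\eta U$, then $1/m\le\alpha\theta$ and $1\le\eta^2U\le\eta U_0$. Parts (a) and (b) of Lemma 2 then give the following.

> **Stability.** For a basic pair $(p,q)$ and $0\le\ell\le L$, changing $p$ and $q$ by $O(\alpha\theta)$ and $\ell$ by $O(\eta^2L)$ changes $\tau(p,q,\ell)$ by $O(\eta U_0)$.

**The Thresholds.** The next facts do not need (2). By Lemma 2(a), $R(q,\ell)$ and $R'(q)$ are nonincreasing in $q$. Moreover,
$$R(q,\ell_1),\ R(q,\ell_2),\ R'(q)=O\big(L/(\epsilon^2q)\big)\qquad(0<q\le1+\alpha). \tag{9}$$
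To see this, we may assume $q\le1$. Note that $\rho\le1-\epsilon+5\alpha\le1-\epsilon/2$. If $1/m\le\epsilon q/4$, the first two arguments of $\tau$ differ by at least $\epsilon q/4$, and we use $\tau\le\ell/\mathrm{kl}$ and (4). Otherwise $m<4/(\epsilon q)$.

## B Analysis of Top-$k$ Arm Selection

### B.1 Analysis of Select

**Lemma 3.** *Let $k'\le k$ and $z^2\le L$. Select costs $O(|S|L/z^2)$. With probability at least $1-e^{-2L}$ it* succeeds, *meaning that:*

- *every returned interval contains the mean of its arm;*
- *$\sqrt{\theta_{k'}(S)}\le\sqrt\lambda+3z$, and $\sqrt{\theta(a)}\le\sqrt\lambda+3z$ for all $a\in S\setminus V$.*

*Proof.* Round $i$ costs $O(|S|(8/9)^i(L+i)/z^2)$, which gives the cost bound.

Measure errors on the square-root scale. In round $i$, an arm is overestimated by more than $z_i/2$ with probability at most $e^{-4L-i}$, and likewise for underestimation. Since $|S_i|\le3|S_{i+1}|$, we have $|S_i|/(|S_{i+1}|-k'+1)\le3k'$. By Markov's inequality and a union bound, both of the following hold except with probability $4k'e^{-4L-i}$:

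- none of the best $k'$ arms of $S_i$ is underestimated by more than $z_i/2$;
- at most $|S_{i+1}|-k'$ arms are overestimated by more than $z_i/2$.

Then every dropped arm $a$ satisfies $\sqrt{\theta(a)}\le\sqrt{\theta_{k'}(S_{i+1})}+z_i$. This is clear if the best $k'$ arms all survive. Otherwise, compare the best dropped arm with $k'$ survivors that are not overestimated.

It follows that $\sqrt{\theta_{k'}(S_i)}\le\sqrt{\theta_{k'}(S_{i+1})}+z_i$. As $\sum z_i\le z$, both $\sqrt{\theta_{k'}(S)}$ and every $\sqrt{\theta(a)}$ with $a\in S\setminus V$ are at most $\sqrt{\theta_{k'}(V)}+z$.

All intervals are correct except with probability $2k'e^{-4L}$, and then $\sqrt{\theta_{k'}(V)}\le\sqrt\lambda+2z$. The total failure probability is at most $5ke^{-4L}\le e^{-2L}$. ∎

### B.2 Analysis of Screen

Fix the input $(B',k')$, where $1\le k'\le k$ and $|B'|=n-k+k'>k'+w$. Order the arms of $B'$ by decreasing mean, breaking ties in a fixed way. Call the first $k'$ of them the *top arms*. Put $\vartheta=\theta_{k'}(B')$ and
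$$t^*(\vartheta)=\max\Big\{\frac{36\eta^2L}{\epsilon^2\vartheta},\ R(\vartheta,\ell_1),\ R\big((1-3\alpha)\vartheta^+,\ell_2\big)\Big\}.$$
This is nonincreasing in $\vartheta$, and it is $O(L/(\epsilon^2\vartheta))$ by (9).

**Lemma 4.** *Let $\vartheta>0$. In expectation, Screen runs $O(1)$ stages with $t>t^*(\vartheta)$, and costs at most*
$$(1+O(\eta))\big(|B'|+O((k'+w)/\eta^5)\big)\,t^*(\vartheta).$$

*Proof.* Number the stages with $t>t^*(\vartheta)$ by $i=0,1,\dots$. Consider stage $i$, and suppose $t<m$. Put $\zeta=\alpha\sqrt\vartheta$, so that $z\le\zeta/6$. Call $a$ *accurate* if $|\sqrt{X_a}-\sqrt{\theta(a)}|\le\zeta/2$. Let $\mathcal G_i$ be the event that:

1. at most $w$ arms are inaccurate;
2. the last $\min\{h,k'\}$ top arms are accurate;
3. every top arm has $X_a>\rho\theta(a)$.

An arm is inaccurate with probability at most $2\exp(-9\eta^4L(1+\eta)^i)$. By Lemmas 1(a) and 2(a), the third property fails with probability at most $k\exp(-\ell_1(1+\eta)^i)$. Markov's inequality and a union bound give
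$$\Pr[\mathcal G_i^c]\le\exp(-\eta^4L(1+\eta)^i)\le\beta^{i+1},\qquad\text{where }\beta=e^{-\eta^5L}.$$

We claim that the stage returns if $\mathcal G_i$ holds and Select succeeds. The set $S$ contains $k'$ accurate arms with $X_a\ge\hat p$. By Lemma 3,
$$\sqrt\lambda\ge\sqrt{\hat p}-\zeta. \tag{10}$$

*Case 1: all top arms lie in $S$, or one of the last $\min\{h,k'\}$ top arms is outside $V$.* If all top arms lie in $S$, or if that arm lies in $S\setminus V$, Lemma 3 gives $\sqrt\lambda\ge\sqrt\vartheta-\zeta/2$. If that arm is outside $S$, then $\sqrt{\hat p}\ge\sqrt\vartheta-\zeta/2$, and (10) applies. Either way, $y\ge\lambda\ge(1-3\alpha)\vartheta$.

*Case 2: otherwise.* Now some top arm $a$ is outside $S$, we have $k'>h$, and the last $h$ top arms lie in $V$. Their means are in $[\vartheta,\theta(a)]$. Since $\hat p>\rho\theta(a)$, (10) gives $\sqrt\lambda\ge(\sqrt\rho-\alpha)\sqrt{\theta(a)}$. By the definition of $\rho$,
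$$\sqrt{\lambda^+}\ge\sqrt{\theta(a)}+\zeta.$$
Each interval has length at most $2z$ on the square-root scale. So the intervals of those $h$ arms lie in $[(1-3\alpha)\vartheta,\lambda^+]$, and $y\ge(1-3\alpha)\vartheta$.

In both cases $\lambda^+\ge\vartheta$ and $y\ge(1-3\alpha)\vartheta$. These give the first, third and fourth conditions of (3). The second holds because $\sqrt{\hat p}\le\sqrt\lambda+\alpha\sqrt{\lambda^+}\le\sqrt{\rho\lambda^+}$. The claim is proved.

If Screen continues past stage $i$, then either $\mathcal G_j$ fails for some $j\in[\lceil i/2\rceil,i]$, or Select fails in all of those stages. Select uses fresh samples, so this has probability at most $3\beta^{(i+1)/2}$. That bounds the expected number of stages.

Stage $0$ has $t\le(1+\eta)t^*(\vartheta)+1$, and $t$ at most doubles per stage. So the final value of $t$ has expectation at most $(1+O(\eta))t^*(\vartheta)$. The streams cost at most $|B'|$ times this value. Select costs $O((k'+w)t/\eta^4)$ in a stage, and the values of $t$ sum to $O(1/\eta)$ times the last one. ∎

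**Lemma 5.** *With probability at least $1-\eta\delta/2$, the output of Screen is feasible for $(B',k')$.*

*Proof.* An output from Line 1 is exact, so consider Line 5.

*Select rarely fails in the returning stage.* Condition (3) requires
$$\lambda\ge\lambda_t:=9z^2/\alpha^2=9\eta^2L/(\epsilon^2t).$$
Call a stage *early* if $\lambda_t\ge e^2\vartheta$. The set $V$ contains an arm of mean at most $\vartheta$, and a return requires its fresh estimate $\tilde\theta$ to reach $\lambda_t$. By (5), an early stage returns with probability at most $(e\vartheta/\lambda_t)^{2L}$. If $\vartheta=0$, all stages are early and none returns in Line 5. Otherwise these probabilities sum to at most $2e^{-2L}$, since consecutive values of $\lambda_t$ differ by a factor of at least $1+\eta$.

Every other stage has $t>\eta^2L/(\epsilon^2\vartheta)$. By Lemma 4 and the bound on $t^*$, the expected number of such stages is $O(\eta^{-2})$. Hence Screen returns after a failed call of Select with probability $O(\eta^{-2})e^{-2L}$.

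*Few top arms are unlucky.* Call $a$ *$\ell$-unlucky* if $X_a\le\rho\theta(a)$ for some stage length $t$ with $R(\theta(a),\ell)<t<m$. This depends only on the stream of $a$. For $\ell\in\{\ell_1,\ell_2\}$, Lemmas 1(a) and 2(a) bound its probability by $\sum_{i\ge0}e^{-(1+\eta)^i\ell}\le2e^{-\ell}$.

So some top arm is $\ell_2$-unlucky with probability at most $2\delta e^{-\eta^2L}$. By independence, $h$ or more top arms are $\ell_1$-unlucky with probability at most $(2ke^{-\ell_1})^h\le e^{-2L}$. All the bad events so far have total probability at most $\eta\delta/2$. Assume that none occurs.

*Feasibility.* Let $a\notin V$ be a top arm with $\theta(a)>\lambda^+$. By Lemma 3 and (3), every arm in $S\setminus V$ has mean at most $(1+\alpha)^2\lambda\le\lambda^+$. Thus $a\notin S$, and $X_a\le\hat p\le\rho\theta(a)$. By (3), $a$ is $\ell_1$-unlucky, and it would be $\ell_2$-unlucky if $\theta(a)>y^+$. So there are fewer than $h$ such arms, and none has mean above $y^+$.

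We now check (1) for $(B',k')$. Its right side counts the top arms of mean at least $\mu$.

- If $\mu\le\lambda^+$, every arm of $V$ has mean at least $\mu^-$.
- If $\mu>y^+$, every top arm of mean at least $\mu$ is in $V$.
- If $\lambda^+<\mu\le y^+$, then $y>\lambda$. So $V$ contains $h$ arms with means in $[y,\lambda^+]\subseteq[\mu^-,\mu)$. They make up for the missing top arms. ∎

### B.3 Analysis of Accept

**Lemma 6.** *Suppose $k>w$, and put $k'=k-|A|$.*

*(a) Except with probability $\eta\delta/2$, every arm in $A$ has mean at least $u^-$, and at most $k'$ arms outside $A$ have mean above $u$.*

*(b) If $\theta=\theta_k(B)>0$, then $\mathbb E[k']\le2w$, and the expected cost is at most $kR'(\theta)+O(\eta^2nU)$.*

*Proof.* Let $T_a$ be the round in which $a$ would produce its $M$-th one if sampling went on forever. Call $a$ *misjudged* if $M/T_a\notin[\theta(a)/(1+\alpha),(1+\alpha)\theta(a)]$. An arm of mean $0$ is never misjudged. These events are independent, and by (6) each has probability at most $2e^{-M\alpha^2/4}\le2e^{-\eta^7L/4}$. Let $\mathcal E$ be the event that at most $w$ arms are misjudged. Then
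$$\Pr[\mathcal E^c]\le2^n\big(2e^{-\eta^7L/4}\big)^w\le4^ne^{-\eta^{13}nL/4}\le e^{-2L}.$$

(a) An arm outside $A_0$ has $T_a\ge T$, so its mean is at most $u$ unless it is misjudged. On $\mathcal E$, at most $w+|A_0\setminus A|=k'$ arms outside $A$ therefore have mean above $u$.

Condition on Line 1. By the mirror form of Lemma 1(a), an arm of $A_0$ with mean below $u^-$ passes Line 3 with probability at most $e^{-\ell_2}$. If $t_A=m$, it cannot pass. The total failure probability is at most $e^{-2L}+ke^{-\ell_2}\le\eta\delta/2$.

(b) An arm of $A_0$ that is not misjudged has mean at least $u/(1+\alpha)^2\ge(1-2\alpha)u$. It always passes Line 3 if $t_A=m$. Otherwise, by (4), it fails with probability at most $e^{-t_A\alpha^2u/4}\le e^{-\eta^4L/4}$. Hence
$$\mathbb E[k']\le w+n\big(2e^{-\eta^7L/4}+e^{-\eta^4L/4}\big)\le2w.$$

At least $w$ of the best $k$ arms have $T_a\ge T$. Each of the best $k$ arms has $\mathbb E[T_a^2]\le2M^2/\theta^2$. So $\mathbb E[T^2]\le2\eta^{-6}M^2/\theta^2$, and Line 1 costs $n\,\mathbb E[T]=O(\eta^2nU)$.

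On $\mathcal E$, at least $k-w$ arms have $M/T_a\ge\theta/(1+\alpha)$. Then $u\ge\theta$, and so $t_A\le R'(\theta)+\eta^2U+1$. In general, (9) gives $t_A=O(U\theta T/M)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(U\eta^{-3}e^{-L})=O(\eta^2U)$ to $\mathbb E[t_A]$. Line 3 costs at most $kt_A$, which completes the proof. ∎

### B.4 Correctness and Sample Complexity

**Correctness.** Suppose the conclusions of Lemmas 5 and 6(a) hold, and let $V$ be the output of Screen on $B'=B\setminus A$. Fix $\mu$.

If at most $k'$ arms of $B'$ have mean at least $\mu$, then $V$ has at least that many arms of mean at least $\mu^-$. Adding the arms of $A$ gives (1).

If more than $k'$ arms of $B'$ have mean at least $\mu$, then $\mu\le u$. All arms of $A$ and all arms of $V$ then have mean at least $\mu^-$, and again (1) holds.

Including Line 1 of Algorithm 1, the error probability is at most $(1-\eta)\delta+\eta\delta=\delta$.

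**Sample Complexity.** The set $B'$ is obtained by removing $k-k'$ arms, so $\theta_{k'}(B')\ge\theta$. Apply Lemma 4 conditionally on $A$, and use $\mathbb E[k']\le2w=O(\eta^6n)$. Together with Lemma 6(b), this bounds the expected cost by
$$(1-\delta+\eta\delta)\Big[kR'(\theta)+\big(n-k+O(\eta n)\big)\,t^*(\theta)+O(\eta^2nU)\Big]. \tag{11}$$
By (9), this is $O(nU)$ on every instance. The cost is also at most $nm$.

Now assume (2). If $m\le\eta U$, then $(1-\delta+\eta\delta)nm\le(1+O(\eta^{1/4}))(1-\delta)\Phi$ by (8). If $m\ge\eta U$, stability gives
$$R'(\theta)\le\tau(\theta,\theta^-,L)+O(\eta U_0),$$
$$t^*(\theta)\le\max\{\tau(\theta^-,\theta,\ln k),\ \tau(\theta,\theta^+,L)\}+O(\eta U_0).$$
Since $\Phi=\Theta(nU_0)$, (11) is at most $(1+O(\eta))(1-\delta)\Phi$. This proves Theorem 1. ∎

### B.5 Lower Bound

**Symmetrization.** The following conventions also apply in Appendices C and D. We permute the arms uniformly at random. In a graph, we give each black vertex an independent, uniformly random neighborhood of the prescribed size, and assume that no pair is probed twice. The answers for the different arms then form independent streams, and arms with equal means are exchangeable. A lower bound on the average cost holds for at least one fixed input.

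Let $N_a$ be the number of samples taken from $a$. If $E$ is an event about the output $V$, then $E\cap\{N_a\le t\}$ depends on the stream of $a$ only through its first $t$ bits.

Assume (2), and for now assume $m\ge\eta U$.

**Lemma 7.** *Let $(p_0,q_0)$ be a basic pair, and let $0\le\ell\le L$. Let the instances $I$ and $I'$ differ only in arm $a$, whose means $p$ and $q$ are within $\alpha\theta$ of $p_0$ and $q_0$ respectively. If an event $E$ about the output has $\Pr_{I'}[E]\le2e^{-\ell}/\eta$, then*
$$\mathbb E_I[N_a\mathbf 1_E]\ge\Pr\nolimits_I[E]\cdot\tau(p_0,q_0,\ell)-O(\eta U_0).$$

*Proof.* Suppose $p<q$; the other case is the mirror image. Put $x=p-\alpha\theta$ and
$$t=\big\lceil\tau\big(x,\ q+\tfrac1m,\ (\ell-\eta^2L)_+\big)\big\rceil-1.$$
By stability, $t=\tau(p_0,q_0,\ell)\pm O(\eta U_0)$, and in particular $t=O(U_0)$. If $t<\eta U_0$, there is nothing to prove.

Otherwise $t\ge\eta^2U$ and $J_t(x,q+\frac1m)<\ell-\eta^2L$. Let $X$ be the average of the first $t$ bits of $a$. By (4), $\Pr_I[X<x]\le e^{-\Omega(\eta^4L)}\le\eta$. By Lemma 1(b),
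$$\Pr\nolimits_I[E,\ N_a\le t,\ X\ge x]\le e^{\ell-\eta^2L}\Pr\nolimits_{I'}[E]\le\eta.$$
Hence $\mathbb E_I[N_a\mathbf 1_E]\ge t\,(\Pr_I[E]-2\eta)$. ∎

**Hard Instances.** Choose a *high* mean in $(\theta^+,\theta^++\alpha\theta]$ and a *low* mean in $[\theta^--\alpha\theta,\theta^-)$. Since $1/m\le\alpha\theta$, both can be realized in a graph. Arms of mean $\theta$ are *middle* arms. For an instance made of these three kinds:

- if there are at most $k$ high arms, a feasible set contains all of them;
- if there are at most $n-k$ low arms, a feasible set contains none of them.

**First Instance.** Let $I$ have $g=\lceil\eta k\rceil-1$ high arms and $g$ low arms, and let the rest be middle. Then $\theta_k(B)=\theta$. For a middle arm $a$, define the disjoint events
$$E_a=\{a\notin V,\ V\text{ contains all high arms of }I\},$$
$$E'_a=\{a\in V,\ V\text{ contains no low arm of }I\}.$$

If $a$ is made high, $E_a$ says that $a$ is the only high arm missed. There are $g+1$ such errors, disjoint and equally likely. So $E_a$ then has probability at most $\delta/(g+1)\le e^{-L}/\eta$. In the same way, $E'_a$ has probability at most $e^{-L}/\eta$ if $a$ is made low.

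When $V$ is feasible for $I$, the event $E_a$ holds for $n-k-g$ middle arms, and $E'_a$ holds for $k-g$ of them. Summing Lemma 7 over all these events, the expected cost on $I$ is at least
$$(1-\delta)\big[k\,\tau(\theta,\theta^-,L)+(n-k)\,\tau(\theta,\theta^+,L)\big]-O(\eta nU_0).$$

**Second Instance.** Let $I$ have $k+1$ middle arms and $n-k-1$ low arms. Let $E$ be the event that $V$ consists of middle arms of $I$. Then $\Pr_I[E]\ge1-\delta$.

If one low arm is made middle, exchangeability bounds the probability of $E$ by $\binom{k+1}{k}/\binom{k+2}{k}\le2/k$. So Lemma 7 applies to each low arm with $\ell=\ln k$.

If a middle arm $a$ is made low, $E\cap\{a\in V\}$ says that $a$ is the only low arm selected. This is an error, and by symmetry it has probability at most $\delta/(n-k)\le e^{-L}$. So Lemma 7 applies to each middle arm with this event and $\ell=L$.

The expected cost on $I$ is therefore at least
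$$(1-\delta)\big[k\,\tau(\theta,\theta^-,L)+(n-k)\,\tau(\theta^-,\theta,\ln k)\big]-O(\eta nU_0).$$
One of the two instances thus costs at least $(1-O(\eta))(1-\delta)\Phi$.

**Small Populations.** Suppose $m<\eta U$. Define $\epsilon_1>\epsilon$ by $m=\eta L/(\epsilon_1^2\theta)$. By (2), $\epsilon_1\le\sqrt{\eta/\gamma}$. So for small $\eta$ we have $\epsilon_1<1/4$, and (2) holds for $\epsilon_1$ with $\gamma/2$ in place of $\gamma$.

An $(\epsilon,\delta)$-approximate algorithm is also $(\epsilon_1,\delta)$-approximate. The bound just proved and (8), both applied to $\epsilon_1$, give expected cost at least $(1-O(\eta^{1/4}))(1-\delta)nm$. Since $\Phi\le nm$, Theorem 2 follows. ∎

## C Analysis of $k$-Most Connected Vertex

**Proof of Corollary 1.** Apply Lemma 2(c) with $\kappa=O(\epsilon)$. For each basic pair,
$$\tau(p,q,L)=(1\pm O(\sqrt\epsilon))\Big(\frac1m+\frac{\epsilon^2\theta}{2(1-\theta)L}\Big)^{-1}.$$
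Since $\ln k\le L$, the same estimate holds for $\Phi/n$. Now use Theorems 1 and 2. ∎

**Lemma 8.** *Let $0\le d_0<d_1\le\min\{m,2m/3+1\}$ and $t\le m/12$. Let $P$ and $Q$ be the laws of the first $t$ bits of streams with degrees $d_0$ and $d_1$. Then*
$$\mathrm{KL}(P\|Q)\le\frac{9t(d_1-d_0)^2}{m\,d_1}.$$

*Proof.* Put $g=d_1-d_0$. After $s\le t-1$ bits, let $Y$ be the number of ones still unseen under $P$. The next bit has mean $Y/(m-s)$ under $P$ and $(Y+g)/(m-s)$ under $Q$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence of this step is at most
$$\frac{g^2}{(Y+g)(m-s-Y-g)}\le\frac{4g^2}{m(Y+g)}.$$
The variable $Y$ is hypergeometric. The identity $\frac1{y+1}\binom{d_0}y=\frac1{d_0+1}\binom{d_0+1}{y+1}$ and Vandermonde's convolution give
$$\mathbb E\frac1{Y+1}\le\frac{m+1}{(d_0+1)(m-s+1)}\le\frac{12}{11(d_0+1)}.$$
So $\mathbb E\frac1{Y+g}\le\min\big\{\frac1g,\frac{12}{11(d_0+1)}\big\}\le\frac{24}{11d_1}$. The chain rule completes the proof. ∎

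For $H\ge1$, put
$$t_H=\big\lfloor10^{-6}\,m\min\{1,H/(\epsilon^2d)\}\big\rfloor.$$
Every pair of degrees used below meets the hypothesis of Lemma 8, with $d_1\ge d$ and $d_1-d_0\le8\epsilon d+1$. Then $(d_1-d_0)^2/d_1\le128(\epsilon^2d+1)$, and the first $t_H$ bits satisfy
$$\mathrm{KL}(P\|Q)\le H/50. \tag{12}$$

**Proof of Theorem 3.** Let $I$ have $k-1$ *high* vertices of degree $\lfloor d^+\rfloor+1$, and let all others have degree $d$. Fix a vertex $a$ of degree $d$. Let $E$ be the event that $V$ contains all high vertices of $I$ and omits $a$. Then
$$\Pr\nolimits_I[E]\ge(1-\delta)\frac{n-k}{n-k+1}\ge0.48.$$

Let $I'$ be obtained by making $a$ high. In $I'$, the event $E$ is one of $k$ disjoint, equally likely errors. So $\Pr_{I'}[E]\le e^{-L}$.

Put $F=E\cap\{N_a\le t_L\}$. The data-processing inequality and (12) give $L\Pr_I[F]-\ln2\le L/50$. Since $L\ge\ln48$, we get $\Pr_I[F]\le0.2$. Thus $\mathbb E_I[N_a]\ge0.28\,(t_L+1)$. This holds for more than $n/2$ vertices. ∎

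## D Analysis of $k_{\rm avg}$-Most Connected Vertex

We prove Theorem 4 by taking the larger of two bounds.

**First Lower Bound.** Let $I$ have $k$ vertices of degree $d$, and $n-k$ *low* vertices of degree $\lfloor(1-8\epsilon)d\rfloor$. Let $I'$ be obtained by raising one low vertex $a$ to degree $d$. In either instance, a feasible set contains at most $k/8$ low vertices. By symmetry,
$$\Pr\nolimits_I[a\notin V]\ge\tfrac78(1-\delta)\ge0.85,\qquad \Pr\nolimits_{I'}[a\notin V]\le1-(1-\delta)\frac{7k}{8(k+1)}\le0.58.$$
By (12) with $H=1$ and Pinsker's inequality, $\Pr_I[a\notin V,\ N_a\le t_1]\le0.68$. Hence $\Pr_I[N_a>t_1]\ge0.17$. Summing over the low vertices gives expected cost $\Omega(nm\min\{1,1/(\epsilon^2d)\})$.

**Second Lower Bound.** Put $H=\ln(1/\delta)/(2k)$. If $H<100$, the first bound already proves the theorem. So assume $H\ge100$.

Let all degrees in $I$ equal $d$, and put $d_1=\lceil(1+4\epsilon)d\rceil$. For a vertex $a$, let $\Lambda_a$ be the likelihood ratio of degree $d$ to degree $d_1$ on the first $t_H$ bits of its stream. We have $\mathbb E_I(\ln\Lambda_a)_-\le\mathbb E_I[1/\Lambda_a]\le1$. With (12), this gives $\mathbb E_I(\ln\Lambda_a)_+\le H/50+1$. So $\Pr_I[\ln\Lambda_a>H]\le1/32$.

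Suppose that the expected cost on $I$ is at most $n(t_H+1)/32$. Call $a$ *good* if $N_a\le t_H$, $\ln\Lambda_a\le H$ and $a\notin V$. In expectation, at most $n/16$ vertices violate one of the first two conditions. So with probability at least $1/2$, there are at least $n-n/8-k\ge3n/8$ good vertices.

Let $r=\lceil k/2\rceil\le\lceil3n/8\rceil$. By averaging, there is a fixed set $D$ of $r$ vertices that are all good with probability at least
$$\frac12\binom{\lceil3n/8\rceil}{r}\Big/\binom nr\ \ge\ \frac12\Big(\frac3{8e}\Big)^r\ \ge\ \frac12\,8^{-r}.$$
This event depends on the streams of $D$ only through their first $t_H$ bits. If we raise every vertex of $D$ to degree $d_1$, the event still has probability at least
$$\tfrac12\,8^{-r}e^{-rH}>e^{-2kH}=\delta.$$

On this event the output has average degree $d$. But the new instance has $\deg_{\rm avg}(B)\ge(1+2\epsilon)d>d^+$, so the output is infeasible with probability greater than $\delta$. This is a contradiction. The expected cost on $I$ therefore exceeds $n(t_H+1)/32$, which completes the proof of Theorem 4. ∎
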